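# Universality of Multi-label Contrastive Predictive Coding under Memory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive lower bounds on mutual information (MI) are limited by the negative samples that fit in memory. With $n$ examples and $m$ stored negatives, contrastive predictive coding (CPC) cannot exceed $\log m$, while its multi-label variant (ML-CPC) can reach about $\log nm$. We show that the second ceiling binds every algorithm. For every joint distribution, the largest distribution-free, high-confidence lower bound obtainable from $n$ examples, $p$ epochs and memory $m\gtrsim\log(pn)$ is

$$\mathbb E\min\Big\{\log\frac{P(x,y)}{P(x)P(y)},\ \log(npm),\ 2\log n\Big\}$$

up to an additive constant, and ML-CPC with a memory bank attains it. This holds whether the data are read in a fixed order or sampled with replacement. ML-CPC is also computationally universal: any algorithm that certifies $L$ nats can be converted, with polynomial overhead, into a critic with which ML-CPC certifies $L-O(1)$ nats from the same data, epochs and memory.

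## 1 Introduction

Variational lower bounds on MI are a standard tool for learning and evaluating representations [2, 3]. CPC [2] compares each positive pair with $m-1$ negatives, often held in a memory bank [5], and its value is at most $\log m$. Song and Ermon [1] observed that compute, memory and data all restrict $m$. By sharing one re-weighted normalizer among $n$ positives, they raised the ceiling to $\log(n(m-1)+1)$. They hypothesized that a method of this kind could reach the limit for all distribution-free, high-confidence lower bounds.

The known general limit, due to McAllester and Stratos [4], is $2\log n+O(1)$ for $n$ examples. It accounts only for data. When $m\ll n$, it leaves room for a method that uses its memory for something better than storing negatives, such as a sketch, a density model or running feature statistics. It also leaves open whether a non-contrastive algorithm can succeed where every efficient critic fails.

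In this paper, we rule out both possibilities.

- We assign to every algorithm an *effective number of negatives*. Its logarithm truncates the information that the algorithm can certify, on every distribution (Theorem 1).
- We prove that this number is $O(npm)$ for $p$ epochs with memory $m$ (Theorem 2).
- We show that ML-CPC is a high-confidence lower bound even when examples are reused across negative pairs (Theorem 3).
- We extract an efficient ML-CPC critic from any algorithm that certifies MI (Theorem 4).

Together these determine the certifiable information of every distribution (Theorem 5). They confirm the hypothesis of [1], up to an additive constant, at every memory size from logarithmic upward.

## 2 Certified Lower Bounds and Negative Samples

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be finite. No constant below depends on its size, and logarithms are natural. For a distribution $P$ on $\mathcal Z$, write $Q=P_X\times P_Y$ and $\iota=\log(P/Q)$. Define

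$$I(P)=\mathbb E_P[\iota],\qquad I_K(P)=\mathbb E_P\min\{\iota,\log K\},\qquad \nu_\beta=\beta P+(1-\beta)Q .$$

A randomized algorithm $A:\mathcal Z^n\to\mathbb R$ is a **$\delta$-certifier** if $\Pr_{P^n}(A>I(P))\le\delta$ for every $P$. A *certifier* is a $\frac14$-certifier. We say that $A$ **certifies $L$ on $P$** if $\Pr_{P^n}(A\ge L)\ge\frac34$.

A certifier may be tuned to a particular $P$, as a trained critic is. It must remain valid on all distributions.

### 2.1 Every certifier uses negative samples

A contrastive method uses examples $i$ and $j$ as a negative pair by evaluating $g(x_i,y_j)$. For a general algorithm, we measure how much the output reacts when these two examples become dependent.

Fix a level $L$ and a distribution $\mu$ on $\mathcal Z$. For a coupling $\gamma$ of $\mu$ with itself, let $\Pr_{ij,\gamma}$ be the law under which $(z_i,z_j)\sim\gamma$ and the other examples are independent draws from $\mu$. Set

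$$a_{ij}(L,\mu)=\sup_\gamma\big|\Pr\nolimits_{ij,\gamma}(A\ge L)-\Pr\nolimits_{\mu^n}(A\ge L)\big|,\qquad N(A)=\sup_{L,\mu}\sum_{i<j}a_{ij}(L,\mu).$$

We call $N(A)$ the **effective number of negatives** of $A$.

**Theorem 1.** *Let $A$ be a certifier, let $0<\varepsilon\le1$, and let*

$$0<\beta\le\frac{\varepsilon^2}{10^4\,(N(A)+1)}.\tag{1}$$

*For all distributions $P$ and $R$ on $\mathcal Z$,*

$$D_{\rm KL}(R\,\Vert\,\nu_\beta)\le L-\varepsilon\quad\Longrightarrow\quad\Pr\nolimits_{R^n}(A\ge L)\le\tfrac12 .$$

*In particular, if $A$ certifies $L$ on $P$, then $L\le I_{1/\beta}(P)+2\varepsilon$.*

*Proof.* In Appendix A.2, by repeatedly resampling one component of $R$ until it has few atoms. ∎

### 2.2 Memory limits the number of negative samples

An algorithm has **budget $(n,p,m)$** if it makes $pn$ reads from a dataset $z_1,\dots,z_n$, each returning a pair $(t,z_t)$, and retains after each read only

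1. a string of $m$ bits, and
2. at most $m$ examples, stored verbatim, whose indices are determined by the string and the number of reads so far.

An update may be any function of the retained data, the current read, the number of reads and a random seed. The output is a function of the final retained data and the seed. Fixed parameters, such as the weights of a critic, are free. Indices that must be recorded explicitly are charged to the string.

We consider two access schemes. Under **cyclic** access, $t$ runs through $1,\dots,n$ in each of $p$ epochs. Under **sampled** access, the indices are independent and uniform, as in stochastic gradient methods.

**Theorem 2.** *Every algorithm has $N(A)\le n^2/2$. If $A$ has budget $(n,p,m)$, then*

- *$N(A)\le24\,npm$ under cyclic access;*
- *$N(A)\le2\cdot10^5\,npm$ under sampled access, provided $2^m>pn$.*

*Proof.* In Appendix A.3, by cutting the computation midway between the reads of two examples. ∎

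## 3 Multi-label CPC Is a Universal Certifier

A *design* consists of fixed probability weights $w_t$ on indices and $w_{st}$ on ordered pairs of distinct indices. For a critic $g:\mathcal Z\to(0,\infty)$, the ML-CPC estimate is

$$\hat J_\beta(g)=\sum_tw_t\log g(x_t,y_t)-\log\Big(\beta\sum_tw_t\,g(x_t,y_t)+(1-\beta)\sum_{s\ne t}w_{st}\,g(x_s,y_t)\Big).$$

With uniform weights and $\beta=\alpha/m$, this is the $\alpha$-ML-CPC estimate of [1]. Its population counterpart is

$$D_\beta(g)=\mathbb E_P\log g-\log\mathbb E_{\nu_\beta}g .$$

### 3.1 ML-CPC is a high-confidence lower bound

The general bound proved in [1] holds in expectation and assumes independent negative pairs. A memory bank reuses each example in many pairs. We measure this reuse by

$$\sigma_+=\sum_tw_t^2,\qquad\sigma_1=\sum_t\Big(\sum_{s\neq t}(w_{st}+w_{ts})\Big)^2,\qquad\sigma_2=\sum_{s\ne t}w_{st}^2 .$$

**Theorem 3.** *Let $0<\beta\le\varepsilon\le\frac14$ and $0<\delta<1$. Suppose that $\Lambda\ge\log\frac1{\varepsilon\beta}$, that $\max g/\min g\le e^\Lambda$, and that*

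$$\sigma_+\le\frac{\varepsilon^2\delta}{\Lambda^2},\qquad\sigma_1\le\frac{\varepsilon^3\delta}{8\Lambda},\qquad\sigma_2\le\frac{\varepsilon^3\delta\beta}{16}.$$

*Then for every $P$, each of the following holds with probability at least $1-\delta$:*

$$\hat J_\beta(g)\le I(P)+10\varepsilon,\qquad\qquad\hat J_\beta(g)\ge D_\beta(g)-\varepsilon-\log(2/\delta).$$

*Proof.* In Appendix A.4, by rescaling the rows and columns of the critic. ∎

If $n$ positives share $m$ negatives, then $\sigma_2=1/(nm)$. The last condition then requires $\alpha$ to be at least a constant times $1/n$, which is the order of the smallest weight allowed in [1].

### 3.2 Every certifier contains a critic

A *probe* of $A$ is a function $z\mapsto\mathbf 1\{A\ge L\}$ obtained by fixing the random seed and all but one of the $n$ inputs.

**Theorem 4.** *Suppose that a certifier $A$ certifies $L\ge0$ on $P$, and let $\varepsilon,\beta$ be as in Theorem 1. There is a critic $g$ with values in $[\varepsilon,\frac1{\varepsilon\beta}]$ such that*

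$$\mathbb E_P\log g\ge L-3\varepsilon,\qquad\mathbb E_{\nu_\beta}g\le1+\varepsilon,$$

*and $\log g$ is a clipped affine combination of at most $32n^2(L+1)^3/\varepsilon^2$ probes of $A$.*

*Moreover, given $A$, $L$, $\varepsilon$ and $\beta$, a critic with $\mathbb E_P\log g\ge L-5\varepsilon$ and $\mathbb E_{\nu_\beta}g\le1+2\varepsilon$ can be learned with probability $1-\delta$. The numbers of samples, calls to $A$ and real arithmetic operations are polynomial in $n$, $1/\beta$ and $\log(1/\delta)$.*

*Proof.* In Appendix A.5, by boosting, with Theorem 1 supplying the weak learner. ∎

Since $N(A)\le n^2/2$, we may always take $1/\beta$ polynomial in $n/\varepsilon$.

### 3.3 The certifiable information of every distribution

Algorithm 1 in Appendix B runs ML-CPC with a memory bank that is refilled in each epoch. We write $A_g$ for this algorithm with critic $g$. So that all running sums are integers, we take the values of $g$ to be powers of two in $[1,2/\beta]$.

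**Theorem 5.** *For every $\delta\in(0,\frac14]$ there are constants $c$ and $C$, depending only on $\delta$, such that the following holds under either access scheme. Let $n\ge C$ and $m\ge C\log(pn)$, and put*

$$K=n\min\{n,pm\},\qquad\beta=c/K.$$

*(a) If a certifier with budget $(n,p,m)$ certifies $L$ on $P$, then $L\le I_K(P)+C$.*

*(b) Every $A_g$ is a $\delta$-certifier with budget $(n,p,m)$. For every $P$, there is a critic $g$ such that $\Pr_{P^n}(A_g\ge I_K(P)-C)\ge1-\delta$.*

*(c) If a certifier $A$ with budget $(n,p,m)$ certifies $L\ge0$ on $P$, then there is a critic $g$, computable with $Cn^2\log^3n$ calls to $A$, such that $\Pr_{P^n}(A_g\ge L-C)\ge1-\delta$.*

*Proof.* In Appendix A.6, by combining Theorems 1–4. ∎

Memory and epochs therefore matter only through their product, and they stop helping once it reaches $n$. The bound also covers methods that form no negative pairs. For instance, a one-pass certifier that keeps $k$ running statistics of $O(\log n)$ bits each certifies at most $\log(nk\log n)+O(1)$ nats.

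**Illustrative example.** Let $P$ consist of $d$ independent copies of a fixed distribution $P_0$. Let $n\approx e^{ad}$, $m\approx e^{bd}$ and $p\approx e^{rd}$, where $0<b\le a$ and $r\ge0$. By the law of large numbers, the certifiable information per dimension converges to

$$\min\{I(P_0),\ a+b+r,\ 2a\}.$$

CPC with the same bank is capped at $b$ per dimension, and the limit of [4] gives only the term $2a$.

## 4 Related Work

**Limits of MI lower bounds.** McAllester and Stratos [4] proved the $2\log n+O(1)$ limit with a birthday argument. Robertson and Koyejo [8] extended it to $f$-information by subsampling. Theorem 1 builds on this idea, replacing $n^2$ by a quantity specific to the algorithm and giving a bound for each distribution. Lee and Shin [6] related ML-CPC to the skew divergence $D_{\rm KL}(P\Vert\nu_\beta)$. Ryu et al. [7] point out a flaw in their finite-batch argument, which we do not use.

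**Testing with limited memory.** A product of samples and memory governs streaming uniformity testing, where Diakonikolas et al. [9] compare a stored set with the rest of the stream. It also governs the streaming switching lemma [10, 11, 12]. In the one-pass case with bit memory, combining Dinur's version [11] with subsampling already gives a worst-case ceiling of $\log(nm)+O(\log\log n)$. Streaming entropy estimation on a bounded alphabet is treated in [13]. These works do not determine the certifiable information of a given joint distribution.

**Sampled access.** This scheme is the random-query model of Raz and Zhan [14]; see also Dinur [15]. Garg, Sundaresan and Velusamy [16] proved a time–space bound of $\tilde\Omega(n^2)$ for element distinctness in this model, for worst-case inputs and constant advantage. We need to control the small average advantage for each pair, linearly in $pm/n$, because Theorem 1 accumulates many such advantages. Our proof uses the Hellinger approach to rectangles [17], in a linear form in the spirit of Braverman and Moitra [18], and a Hellinger chain rule of the kind proved by Jayram [19].

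**Hardness and pseudoentropy.** Vadhan and Zheng [21] characterized pseudoentropy by the performance of efficient predictors; see also Hu and Vadhan [22]. The boosting step in Theorem 4 is an instance of this duality, implemented with Frank–Wolfe updates [23]. Theorem 1 allows us to apply it relative to $\nu_\beta$, so that the resulting critic needs no more negatives, up to constants, than the original algorithm effectively used.

## 5 Conclusion

We determined, up to an additive constant, how much mutual information can be certified from any distribution with given data, epochs and memory. ML-CPC with a memory bank attains this amount, and it matches any efficient competitor with a critic of polynomially related cost.

Our constants are large and have not been optimized. The results concern certification and do not address downstream accuracy. The main case left open is a fresh random permutation in every epoch. Theorems 1 and 4 apply to it, but we have not proved that $N(A)=O(npm)$ there.

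## Broader Impact

This work is theoretical. It may help readers judge whether a reported MI value can be supported without assumptions on the data. A small certified lower bound does not show that little information is present, so it should not be read as evidence of privacy or fairness.

## A Proofs

### A.1 Preliminary lemmas

Write $h^2(U,V)=1-\sum\sqrt{UV}=\frac12\sum(\sqrt U-\sqrt V)^2$. The distance $h$ is a metric, obeys data processing, and satisfies $2h^2\le D_{\rm KL}$. For random variables $Z$ and $\Pi$, put $\mathcal H(Z;\Pi)=h^2(P_{Z\Pi},P_Z\times P_\Pi)$. We also use the Donsker–Varadhan inequality

$$\mathbb E_Uf\le D_{\rm KL}(U\Vert V)+\log\mathbb E_Ve^f.$$

**Lemma 1.** *Let $Z,Z'$ be independent with law $\mu$, and suppose $\Pr(\Pi=\pi\mid z,z')=u_\pi(z)v_\pi(z')$. Replacing $\mu\times\mu$ by any coupling $\gamma$ of $\mu$ with itself changes the law of $\Pi$ by at most $4\mathcal H(Z;\Pi)+4\mathcal H(Z';\Pi)$ in total variation.*

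*Proof.* Fix $\pi$ of positive probability. Let $f$ and $f'$ be the posterior densities of $Z$ and $Z'$ with respect to $\mu$. The probability of $\pi$ is multiplied by $\mathbb E_\gamma[f(Z)f'(Z')]$. Since $\mathbb E_\mu f=\mathbb E_\mu f'=1$,

$$\mathbb E_\gamma[ff']\ge2\,\mathbb E_\gamma\sqrt{ff'}-1=1-\mathbb E_\gamma\big(\sqrt f-\sqrt{f'}\big)^2\ge1-4h^2(f\mu,\mu)-4h^2(f'\mu,\mu).$$

The total variation distance is the average of $(1-\mathbb E_\gamma[ff'])_+$ over $\pi$. ∎

**Lemma 2.** *Let $U,V$ be laws of finite-valued sequences of a fixed length. For a proper prefix $v$, let $d(v)$ be the squared Hellinger distance between their next-step kernels. Then $h^2(U,V)\le10\sum_vU(v)d(v)$.*

*Proof.* Telescoping the affinity gives $h^2(U,V)=\sum_v\sqrt{U(v)V(v)}\,d(v)$. Stop each sequence at its first prefix with $V(v)>4U(v)$, if there is one.

The prefixes before stopping contribute some $h_0^2\le2\sum_vU(v)d(v)$. This $h_0^2$ is the squared Hellinger distance between the stopped laws. A stopping prefix $v$ and its extensions contribute at most

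$$\sqrt{U(v)V(v)}\le2\big(\sqrt{V(v)}-\sqrt{U(v)}\big)^2.$$

These terms sum to at most $4h_0^2$, so $h^2(U,V)\le5h_0^2$. ∎

The next lemma uses the Wright–Fisher chain, whose genealogy underlies Kingman's coalescent [20].

**Lemma 3.** *Fix $A$ and $L$, and put $F(R)=\Pr_{R^n}(A\ge L)$. Fix a distribution $\lambda$ and $\pi\in(0,1)$, and write $R_\mu=(1-\pi)\lambda+\pi\mu$. For every $\mu_0$ and all $\tau,\eta>0$, there is a random distribution $\mu$ such that*

$$\mathbb E\,|\mathrm{supp}\,\mu|\le1+3/\tau,\qquad|\mathbb EF(R_\mu)-F(R_{\mu_0})|\le2\pi\tau N(A)+\eta .$$

*Proof.* Let $V$ be a large integer. Let $\mu_{k+1}$ be the empirical distribution of $V$ independent draws from $\mu_k$. We take $\mu=\mu_G$, where $G=\lceil\tau V\rceil+1$.

*Change in $F$.* Condition on $\mu_k$. To sample $n$ examples from $R_{\mu_{k+1}}$, give each position a uniform label in $[V]$. With probability $\pi$ the position receives the draw with that label, and otherwise it receives a fresh draw from $\lambda$.

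If the labels are distinct, the sample has law $R_{\mu_k}^n$. With probability $1/V+O_n(V^{-2})$, the only coincidence is between two given positions $i$ and $j$. In that case the other examples are unaffected, and $(z_i,z_j)$ has law

$$R_{\mu_k}\times R_{\mu_k}+\pi^2(\Delta-\mu_k\times\mu_k),$$

where $\Delta$ is the diagonal coupling of $\mu_k$. The last term equals $\pi(\gamma_1-\gamma_0)$, where

$$\gamma_1=(1-\pi)\lambda\times\lambda+\pi\Delta,\qquad\gamma_0=(1-\pi)\lambda\times\lambda+\pi\,\mu_k\times\mu_k .$$

Both are couplings of $R_{\mu_k}$ with itself. Hence this case changes the acceptance probability by at most $2\pi a_{ij}(L,R_{\mu_k})$.

All remaining label patterns have total probability $O_n(V^{-2})$. So one step changes $\mathbb EF$ by at most $2\pi N(A)/V+O_n(V^{-2})$. Summing over $G$ steps gives the second claim for large $V$.

*Support.* Trace the $V$ draws of generation $G$ backward, and let $k_r$ be the number of their distinct ancestors $r$ generations earlier. By Bonferroni's inequality, for $k\le V$,

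$$\mathbb E[k_{r+1}\mid k_r=k]\le k-\frac1V\binom k2+\frac1{V^2}\binom k3\le k-\frac{k(k-1)}{3V}.$$

By Jensen's inequality, $e_r=\mathbb Ek_r-1$ satisfies $e_{r+1}\le e_r-e_r^2/(3V)$. Hence $1/e_{r+1}\ge1/e_r+1/(3V)$, and $e_{G-1}\le3/\tau$. Finally, $|\mathrm{supp}\,\mu|\le k_{G-1}$. ∎

### A.2 Proof of Theorem 1

Write $\nu=\nu_\beta$, $B=N(A)+1$ and $R=g\nu$. Put $\pi=\beta\,\mathbb E_Pg$. We have $\pi<1$ because $P\ll Q$.

If $\pi=0$, then $I(R)\le D_{\rm KL}(R\Vert Q)\le D_{\rm KL}(R\Vert\nu)<L$, so $F(R)\le\frac14$. Otherwise $R=R_{\mu_0}$, where

$$(1-\pi)\lambda=(1-\beta)gQ,\qquad\pi\mu_0=\beta gP .$$

Let $\mu$ have at most $r$ atoms. The product measure

$$Q'=\big((1-\pi)P_X+\pi\mu_X\big)\times\big((1-\pi)P_Y+\pi\mu_Y\big)$$

dominates $(1-\pi)^2Q+\pi^2\mu_X\times\mu_Y$. Mutual information is at most the divergence from any product measure. Using the log-sum inequality, $I(\mu)\le\log r$ and $-(1-\pi)\log(1-\pi)\le\pi$, we obtain

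$$I(R_\mu)\le D_{\rm KL}(R_\mu\Vert Q')\le(1-\beta)\,\mathbb E_Q[g\log g]+2\pi+\pi\log(r/\pi).$$

Jensen's inequality gives $\beta\,\mathbb E_P[g\log g]\ge\pi\log(\pi/\beta)$. Therefore

$$I(R_\mu)\le D_{\rm KL}(R\Vert\nu)+\pi\log\frac{e^2\beta r}{\pi^2}.$$

Suppose $r\le1+480\pi B$. Since $\log(x+y)\le\sqrt x+y$ for $x,y>0$, the last term is at most $e\sqrt\beta+480e^2B\beta$. By (1) this is less than $\varepsilon$. Thus $I(R_\mu)<L$, and validity of $A$ gives $F(R_\mu)\le\frac14$.

Apply Lemma 3 with $\tau=1/(20\pi B)$ and $\eta=1/40$. By Markov's inequality, $\mu$ has more than $1+480\pi B$ atoms with probability at most $\frac18$. Hence

$$F(R)\le\tfrac14+\tfrac18+\tfrac1{10}+\tfrac1{40}=\tfrac12 .$$

For the last assertion, take $R=P$, which gives $L<D_{\rm KL}(P\Vert\nu)+\varepsilon$. Since $\nu\ge(1-\beta)\max\{Q,\beta P\}$, this divergence is at most $I_{1/\beta}(P)-\log(1-\beta)\le I_{1/\beta}(P)+\varepsilon$. ∎

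### A.3 Proof of Theorem 2

The first bound follows from $a_{ij}\le1$. For the others, fix $L$ and $\mu$. By convexity we may also fix the seed, so that $A$ is deterministic. Let $Z\sim\mu^n$.

#### Cyclic access

For $1\le c<n$, let $\Pi_c$ list the retained data after reads $c$ and $n$ of every epoch. It determines the output. Each event $\{\Pi_c=\pi\}$ is the intersection of a condition on $Z_{\le c}$ and a condition on $Z_{>c}$. So for $i\le c<j$, Lemma 1 gives

$$a_{ij}\le4\mathcal H(Z_i;\Pi_c)+4\mathcal H(Z_j;\Pi_c).\tag{2}$$

Write $\Pi_c=(S,Z_J)$. Here $S$ consists of $2pm$ bits, and $J=J(S)$ is the set of at most $2pm$ stored indices. Given $\Pi_c=(s,z_J)$, the other examples have their product law conditioned on an event of probability

$$q(s,z_J)=\Pr(S=s\mid Z_{J(s)}=z_J).$$

Their marginal KL divergences from $\mu$ therefore sum to at most $\log(1/q)$. By concavity of $q\log(1/q)$,

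$$\mathbb E\log\frac1q=\sum_s\sum_{z_J}\mu^{J(s)}(z_J)\,q\log\frac1q\le H(S)\le2pm\log2 .$$

Each stored example contributes at most $1$ in squared Hellinger distance. Hence

$$\sum_k\mathcal H(Z_k;\Pi_c)\le2pm+pm\log2\le3pm .$$

Apply (2) with $c=\lfloor(i+j)/2\rfloor$. Each combination of a cut $c$ and an index $k$ is used by at most two pairs. Thus $\sum_{i<j}a_{ij}\le8n\cdot3pm=24npm$.

#### Sampled access

**Step 1: continuous time.** Give each index $k$ an independent rate-one Poisson process $\xi_k$ on $\mathbb R$. Feed the points in $[0,2p]$ to $A$ in order, until it has made $pn$ reads, and ignore all other points. Accept if $A$ finishes and outputs at least $L$.

By Chebyshev's inequality, $A$ finishes with probability at least $\frac12$. This event is independent of the data and of the sequence of indices. So the advantages $a^\circ_{ij}$ of the new test satisfy $a_{ij}\le2a^\circ_{ij}$.

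Let $M_a$ consist of the retained data and the read counter at time $a$. For a fixed dataset, $M_a$ takes at most $2^m(pn+1)\le4^m$ values. Independence of the processes gives, for $i<j$,

$$I(M_a;\xi_i,\xi_j)\le I(M_a;\xi_i\mid\xi_{<i})+I(M_a;\xi_j\mid\xi_{<j}).$$

Summing over ordered pairs and using the chain rule, we obtain for every fixed dataset

$$\sum_{i\ne j}I(M_a;\xi_i,\xi_j)\le2nH(M_a)\le4nm.\tag{3}$$

The same argument applies to a run on any time interval from a fixed reachable state.

**Step 2: a typical read has little effect.** Fix the dataset, an interval $(a,b]$ of length $\ell$, and a reachable state $u$ at time $a$. Consider three laws of the state at time $b$:

- $T$ is its unconditional law;
- $T^\varnothing$ is its law when $\xi_i$ and $\xi_j$ have no points in $(a,b]$;
- $T^t$ is its law when their only point in $(a,b]$ is a point of $\xi_i$ at $t$.

Put $d^{ij}_{ab}(u,t)=h^2(T^t,T^\varnothing)$. The triangle inequality gives

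$$d^{ij}_{ab}(u,t)\le D_{\rm KL}(T^t\Vert T)+D_{\rm KL}(T^\varnothing\Vert T).$$

For the run started at $u$, keeping only these configurations of $(\xi_i,\xi_j)$ gives

$$I(M_b;\xi_i,\xi_j)\ge e^{-2\ell}\Big(D_{\rm KL}(T^\varnothing\Vert T)+\int_a^bD_{\rm KL}(T^t\Vert T)\,dt\Big).$$

By (3),

$$\sum_{i\ne j}\int_a^bd^{ij}_{ab}(u,t)\,dt\le4nm\,(1+\ell)e^{2\ell}.\tag{4}$$

**Step 3: cuts at midpoints.** Fix $i\ne j$, and call the points of $\xi_i\cup\xi_j$ *special*. Cut time at the midpoints of consecutive special points, and let $\Pi$ list the states at the cuts. Only finitely many segments meet $[0,2p]$, and $\Pi$ determines acceptance.

Condition on $W=(\xi_i,\xi_j,(Z_k)_{k\ne i,j})$. Given also $(Z_i,Z_j)$, the sequence $\Pi$ is a Markov chain. Each segment contains one special point, so its transition kernel depends on at most one of $Z_i$ and $Z_j$. Thus Lemma 1 applies conditionally on $W$.

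Let $V$ be the law of the chain when all special reads are omitted. It does not depend on $(Z_i,Z_j)$. By the triangle inequality and data processing, conditionally on $W$, both $\mathcal H(Z_i;\Pi)$ and $\mathcal H(Z_j;\Pi)$ are at most

$$4\,\mathbb E\,h^2(P_{\Pi\mid Z_i,Z_j},V).$$

Lemmas 1 and 2 now give

$$a^\circ_{ij}\le320\,\mathbb E_Z[\Gamma_{ij}+\Gamma_{ji}],\qquad\Gamma_{ij}=\mathbb E\Big[\sum d^{ij}_{ab}(M_a,t)\ \Big|\ Z\Big].\tag{5}$$

The sum runs over the segments $(a,b]$ whose special point $t$ belongs to $\xi_i$. From now on the dataset is fixed.

**Step 4: an integral over the left cut.** Let $x_a$ be the distance from $a$ to the last special point before it. It is exponential with rate $2$. Define

$$\varphi^{ij}_a(u,x)=2e^{-2x}\int_{a+x}^\infty4e^{-4(b-a-x)}\,d^{ij}_{ab}(u,a+x)\,db\ \in[0,2].$$

We claim that

$$\Gamma_{ij}=\int_{\mathbb R}\mathbb E\,\varphi^{ij}_a(M_a,x_a)\,da.\tag{6}$$

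To see this, consider a special point $s$. Condition on the special points up to $s$ and on all the other processes. The next special point belongs to $\xi_i$ and falls at $t$ with density $e^{-2(t-s)}dt$. In terms of the cut $a=(s+t)/2$, this density is

$$e^{-2(a-s)}\cdot2e^{-2(a-s)}\,da.$$

The first factor is the probability that $(s,a]$ contains no special point, that is, that $x_a=a-s$. On this event $M_a$ equals the state at the cut. The following cut $b$ lies at an independent exponential distance of rate $4$ from $t$. Summing over $s$ proves (6).

**Step 5: decoupling the state from the cut.** Let $\tilde{\mathbb E}$ denote expectation with $M_a$ and $x_a$ made independent. Apply the Donsker–Varadhan inequality to $\varphi^{ij}_a/2\in[0,1]$, using $e^v\le1+2v$ on $[0,1]$. This gives

$$\mathbb E\varphi^{ij}_a\le2I(M_a;\xi_i,\xi_j)+2\tilde{\mathbb E}\varphi^{ij}_a .$$

Integrating out $x_a$,

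$$\tilde{\mathbb E}\varphi^{ij}_a=16\,\mathbb E\int_a^\infty e^{-4(b-a)}\int_a^bd^{ij}_{ab}(M_a,t)\,dt\,db .$$

The law of $M_a$ does not depend on $(i,j)$, so (4) yields

$$\sum_{i\ne j}\tilde{\mathbb E}\varphi^{ij}_a\le64nm\int_0^\infty(1+\ell)e^{-2\ell}\,d\ell=48nm .$$

Together with (3), this shows $\sum_{i\ne j}\mathbb E\varphi^{ij}_a\le104nm$. We use this bound for $a\in[0,2p]$.

For $a>2p$, the integrand in (6) vanishes. For $a<0$, the state $M_a$ is constant, so $\mathbb E\varphi_a^{ij}=\tilde{\mathbb E}\varphi_a^{ij}$, and only lengths $\ell\ge-a$ contribute. The range $a<0$ therefore adds at most

$$64nm\int_0^\infty\ell(1+\ell)e^{-2\ell}\,d\ell=32nm.$$

Hence $\sum_{i\ne j}\Gamma_{ij}\le240npm$. By (5), $\sum_{i<j}a_{ij}\le2\cdot320\cdot240\,npm\le2\cdot10^5\,npm$. ∎

### A.4 Proof of Theorem 3

Let $\hat S$ be the argument of the second logarithm in $\hat J_\beta(g)$. Both $\hat J_\beta$ and $D_\beta$ are invariant under scaling of $g$. We scale $g$ so that the lower $\delta/2$-quantile of $\hat S$ is $1$. Then

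$$\Pr(\hat S<1)\le\delta/2\le\Pr(\hat S\le1).\tag{7}$$

For any $f$ with values in an interval of length $\Lambda$, Chebyshev's inequality gives

$$\Pr\Big(\Big|\sum_tw_tf(z_t)-\mathbb E_Pf\Big|\ge\varepsilon\Big)\le\delta/4.\tag{8}$$

**Truncation.** Put $G=1/(\varepsilon\beta)$ and $g'=\min\{g,G\}$. On the event $\{\hat S\le1\}$,

$$\sum_tw_t\log\frac{g(z_t)}{g'(z_t)}\le\sum_tw_t\frac{g(z_t)}G\le\varepsilon .$$

By (7), this event has larger probability than the exceptional event in (8). Hence $\mathbb E_P\log(g/g')\le2\varepsilon$.

**Rescaling.** Put $\kappa=\Lambda/\varepsilon\ge1$. Brouwer's theorem gives functions $u$ and $v$, with values in $[1/G,1]$, that solve the capped Sinkhorn equations

$$u(x)=\min\Big\{1,\frac\kappa{\mathbb E_{P_Y}[v(Y)g'(x,Y)]}\Big\},\qquad v(y)=\min\Big\{1,\frac\kappa{\mathbb E_{P_X}[u(X)g'(X,y)]}\Big\}.$$

Let $\tilde g=uvg'$ and $\theta=\mathbb E_Q\tilde g$. Every row mean and column mean of $\tilde g$ is at most $\kappa$. The row mean equals $\kappa$ wherever $u<1$, so $\Pr(u(X)<1)\le\theta/\kappa$. Since $\log G\le\Lambda$, we get $-\mathbb E\log u(X)\le\varepsilon\theta$. The same bound holds for $v$.

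**The negative term.** Let $\tilde U=\sum w_{st}\tilde g(x_s,y_t)$, which has mean $\theta$. The covariances of its terms fall into three classes.

- Terms with disjoint indices are independent.
- Two terms with the same pair of indices have product moment at most $G\theta$. Their total weight is at most $2\sigma_2$.
- Two terms with exactly one common index are independent given that example, so their product moment is at most $\kappa\theta$. Their total weight is at most $\sigma_1$.

Therefore

$$\mathrm{Var}\,\tilde U\le\theta(2G\sigma_2+\kappa\sigma_1)\le\theta\varepsilon^2\delta/4,$$

and $\tilde U>\theta-\varepsilon\sqrt\theta$ with probability at least $1-\delta/4$.

On $\{\hat S\le1\}$ we have $\tilde U\le1/(1-\varepsilon)$. By (7) the two events intersect, so $\theta-\varepsilon\sqrt\theta\le1/(1-\varepsilon)$. It follows that $\theta\le(1-\varepsilon)^{-2}$. In particular, $\theta\le2$ and $\log\theta\le3\varepsilon$.

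**Conclusion.** The Donsker–Varadhan inequality gives

$$I(P)\ge\mathbb E_P\log\tilde g-\log\theta\ge\mathbb E_P\log g-2\varepsilon-4\varepsilon-3\varepsilon .$$

By (7) and (8), $\hat J_\beta(g)\le\mathbb E_P\log g+\varepsilon$ with probability at least $1-\delta$. This proves the first claim.

The second claim follows from (8) and Markov's inequality, since $\mathbb E\hat S=\mathbb E_{\nu_\beta}g$. ∎

### A.5 Proof of Theorem 4

Write $\nu=\nu_\beta$. For $\psi:\mathcal Z\to\mathbb R$, put

$$\Phi(\psi)=\mathbb E_P\psi-\log\mathbb E_\nu e^\psi,\qquad R_\psi=\frac{e^\psi\,\nu}{\mathbb E_\nu e^\psi}.$$

Let $\rho=4n(L+1)$ and $\eta=\varepsilon/\rho^2$, and start from $\psi=0$. While $\Phi(\psi)<L-2\varepsilon$, choose a function $f$ as follows.

1. If $D_{\rm KL}(R_\psi\Vert\nu)>L-\varepsilon$, take $f=0$.
2. Otherwise, Theorem 1 gives $F(P)-F(R_\psi)\ge\frac14$. Change the input laws from $R_\psi$ to $P$ one position at a time. Averaging over the position, the other inputs and the seed yields a probe $f$ with $\mathbb E_Pf-\mathbb E_{R_\psi}f\ge\frac1{4n}$.

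Replace $\psi$ by $\psi+\eta\chi$, where $\chi=\rho f-\psi$. This preserves $0\le\psi\le\rho$. In both cases,

$$\mathbb E_P\chi-\mathbb E_{R_\psi}\chi=\rho\,(\mathbb E_Pf-\mathbb E_{R_\psi}f)+D_{\rm KL}(R_\psi\Vert\nu)-\Phi(\psi)\ge\varepsilon .$$

Since $|\chi|\le\rho$, Hoeffding's lemma gives

$$\Phi(\psi+\eta\chi)-\Phi(\psi)=\eta\,\mathbb E_P\chi-\log\mathbb E_{R_\psi}e^{\eta\chi}\ge\eta\varepsilon-\frac{\eta^2\rho^2}2=\frac{\varepsilon^2}{2\rho^2}.$$

So the iteration stops within $32n^2(L+1)^3/\varepsilon^2$ steps.

Let $g_0=e^\psi/\mathbb E_\nu e^\psi$, and let $g$ be $g_0$ clipped to $[\varepsilon,\frac1{\varepsilon\beta}]$. Then $\mathbb E_\nu g\le1+\varepsilon$. Clipping lowers $\mathbb E_P\log g_0=\Phi(\psi)$ by at most

$$\mathbb E_P\log_+(\varepsilon\beta g_0)\le\varepsilon\beta\,\mathbb E_Pg_0\le\varepsilon.$$

This proves the first assertion.

**Learning the critic.** Here "polynomial" refers to $n$, $1/\beta$ and $\log(1/\delta)$. Note that $1/\varepsilon\le1/\beta$, and that $L\le\log(1/\beta)+2$ by Theorem 1.

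Let $\hat P$ be the empirical distribution of $n_0$ examples. We have $\mathbb EF(\hat P)\ge\frac34-n^2/n_0$, and changing one example changes $F(\hat P)$ by at most $n/n_0$. By McDiarmid's inequality, a polynomial $n_0$ ensures $F(\hat P)\ge\frac7{10}$ with probability $1-\delta/3$.

Run the iteration with $\hat P$ and its mixture $\hat\nu$ in place of $P$ and $\nu$, and with $\rho=10n(L+1)$. All distributions involved are supported on at most $n_0^2$ pairs, so all expectations are explicit sums.

In case 2, a random probe from the hybrid argument has advantage at most $1$, with mean at least $\frac1{5n}$. Its advantage is therefore at least $\frac1{10n}$ with probability at least $\frac1{10n}$. Such a probe suffices for the new $\rho$, and the number of steps is bounded by a polynomial $k$. With $\lceil10n\log(3k/\delta)\rceil$ trials per step, every step succeeds with probability $1-\delta/3$. We draw the seeds of $A$ for all trials in advance.

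Before clipping, round $\log\mathbb E_{\hat\nu}e^\psi\in[0,\rho]$ up to a multiple of $\varepsilon$. The resulting critic satisfies $\mathbb E_{\hat P}\log g\ge L-4\varepsilon$ and $\mathbb E_{\hat\nu}g\le1+\varepsilon$.

Given the seeds, the critic is described by the rounded constant and, for each step, the case, the trial number, the position and at most $2n$ sample indices. The logarithm of the number of descriptions is a polynomial times $\log n_0$.

Fix a description, and condition on the at most $2nk$ examples that it names. Then $g$ is a fixed function with values in $[\varepsilon,\frac1{\varepsilon\beta}]$. The named examples and the diagonal pairs bias the two empirical expectations by $\mathrm{poly}/n_0$. Each other example has influence $\mathrm{poly}/n_0$. By McDiarmid's inequality, both expectations are within $\varepsilon$ of their population values, except with probability $\exp(-n_0/\mathrm{poly})$. For a sufficiently large polynomial $n_0$, a union bound over descriptions has total probability at most $\delta/3$. ∎

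### A.6 Proof of Theorem 5

By Theorem 2, there is an absolute constant $C_0\ge1$ such that $\beta_0=1/(C_0K)$ satisfies (1), with $\varepsilon=1$, for every certifier with the given budget. Part (a) follows from Theorem 1, because $I_{C_0K}(P)\le I_K(P)+\log C_0$.

**Budget of Algorithm 1.** We use the notation of Appendix B. The algorithm stores at most $b\le m/2$ examples, identified by a bitmap of $b$ bits. Its five accumulators are integers of $O(\log n)$ bits, which fit in the remaining $m/2$ bits. So it has budget $(n,p,m)$.

**Its design.** Put $k=qb$, so that $\min\{n,pm\}/8\le k\le n/2$. In epoch $e$, let $k_e$ be the size of the bank, let $c_{es}$ be the number of times that index $s$ serves as a positive, and let $c_e=\sum_sc_{es}\le n$. We claim that, with probability at least $1-\delta/2$ over the read indices,

$$\min_ec_e\ge\frac n8,\qquad\sum_ek_e\ge\frac k4,\qquad\sum_{e,s}c_{es}^2\le\frac{16qn}\delta,\qquad\sum_s\Big(\sum_ec_{es}\Big)^2\le\frac{16q^2n}\delta.\tag{9}$$

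Under cyclic access, these inequalities hold deterministically. Under sampled access, we argue as follows.

- The first fails with probability at most $ne^{-n/32}$, by Chernoff's bound.
- Each of the $k$ candidate indices is stored with probability at least $\frac13$, and these events have nonpositive covariances. So the second fails with probability at most $36/k$.
- Since $\mathbb Ec_{es}^2\le2$, each of the last two fails with probability at most $\delta/8$, by Markov's inequality.

This proves the claim when $C$ is large.

Condition on read indices that satisfy (9); they are independent of the data. Counted with multiplicity, there are at least $qn/8$ positives and $nk/32$ negatives. A stored example occurs in at most $n$ negative pairs, and a positive index $s$ occurs in at most $b\sum_ec_{es}$. Each stored index belongs to a single epoch. Hence

$$\sigma_+=O\Big(\frac1{\delta n}\Big),\qquad\sigma_1=O\Big(\frac1{\delta k}\Big),\qquad\sigma_2=O\Big(\frac1{\delta nk}\Big)=O\Big(\frac1{\delta K}\Big).$$

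Apply Theorem 3 with $\varepsilon=\frac14$, confidence parameter $\delta/2$, and $\Lambda=\log(4/\beta)=O(\log n)$. Its condition on $\sigma_2$ holds when $c$ is large. Its other conditions then hold when $C$ is large. It follows that $A_g=\hat J_\beta(g)-\frac52$ is a $\delta$-certifier, and that

$$\Pr\big(A_g\ge D_\beta(g)-3-\log(4/\delta)\big)\ge1-\delta.\tag{10}$$

**The critics.** Let $0\le g_0\le C_0K$ satisfy $\mathbb E_Qg_0\le3$. Clip $g_0$ to $[1,1/\beta]$ and round up to a power of two, obtaining $g$. Then $\mathbb E_{\nu_\beta}g\le2+2(1+3)=10$, and

$$D_\beta(g)\ge\mathbb E_P\log g_0-\log(10\,c\,C_0).\tag{11}$$

For (b), take $g_0=\min\{P/Q,K\}$, defined as zero where $Q$ vanishes. Then $\mathbb E_Qg_0\le1$ and $\mathbb E_P\log g_0=I_K(P)$.

For (c), take the critic $g_0$ of Theorem 4 with parameters $\varepsilon=1$ and $\beta_0$. It satisfies $\mathbb E_Qg_0\le2/(1-\beta_0)\le3$ and $\mathbb E_P\log g_0\ge L-3$. Since $L=O(\log n)$ by (a), it uses $O(n^2\log^3n)$ probes.

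In both cases, (10) and (11) complete the proof. ∎

## B Pseudo-code for ML-CPC with a Memory Bank

**Algorithm 1.** The inputs are a budget $(n,p,m)$, a weight $\beta$, and a critic $g$ whose values are powers of two in $[1,2/\beta]$.

1. Set $n'=\lfloor n/2\rfloor$, $b=\lfloor\min\{m,n\}/2\rfloor$ and $q=\min\{p,\lfloor n'/b\rfloor\}$. Initialize $S_{\log}$, $S_+$, $S_-$, $T_+$ and $T_-$ to zero.
2. For each epoch $e=1,\dots,q$, consisting of $n$ reads:
   - Empty the bank.
   - During the first $n'$ reads, store each example whose index lies in $\{(e-1)b+1,\dots,eb\}$, ignoring repeats.
   - For each remaining read $(s,z_s)$ with $s>n'$, add $\log_2g(x_s,y_s)$ to $S_{\log}$, add $g(x_s,y_s)$ to $S_+$, and increment $T_+$. For each $t$ in the bank, also add $g(x_s,y_t)$ to $S_-$ and increment $T_-$.
3. If $T_-=0$, output $0$. Otherwise output

$$\frac{S_{\log}\log2}{T_+}-\log\Big(\beta\frac{S_+}{T_+}+(1-\beta)\frac{S_-}{T_-}\Big)-\frac52 .$$
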